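# Relative Error Bounds for Agnostic Tensor Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a random subset of the entries of an arbitrary $n\times\cdots\times n$ tensor of order $k\ge3$, agnostic tensor completion asks for an estimate that fits the whole tensor almost as well as the best $\mu$-incoherent tensor of multilinear rank $r$. Existing polynomial-time methods have additive error, or need the noise to be random or very small, or lose a factor $\mathrm{poly}(r)$ in the error. For odd $k$, methods of the last kind also lose a factor $\sqrt n$ in the sample size.

We give a polynomial-time algorithm whose squared error is at most $1+\epsilon$ times the optimum, with no assumption on the residual or the condition number. For entries of polynomial bit length it uses $O\big((\mu rn)^{k/2}(\log n+\epsilon^{-1})\big)$ samples when $k$ is even, and $\log n$ times as many when $k$ is odd. A polynomial improvement would cross the conjectured computational threshold for noisy $k$-XOR. Without a limit on running time, $O\big((\mu r)^{k-1}n(\log n+\epsilon^{-1})\big)$ samples suffice, and we prove a matching lower bound unless $\epsilon$ is very small.

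## 1 Introduction

Let $A$ be a real $n\times\cdots\times n$ tensor of order $k\ge 3$. Each entry is revealed independently with probability $p$, and we wish to predict the others. The usual model is a low-rank tensor with incoherent factors. Data follow this model only approximately, so we let $A$ be any fixed tensor and compete with its best approximation in the model.

Let $\mathcal M_\tau$ be the set of tensors whose leverage scores, in every mode, are at most $\tau$. For $\tau=\mu r/n$ it contains all $\mu$-incoherent tensors of multilinear rank at most $r$. With $\|\cdot\|$ denoting the Frobenius norm, put
$$\Delta=\min_{M\in\mathcal M_\tau}\|A-M\|. \tag{1}$$
We seek an estimate $\hat A$ with
$$\|A-\hat A\|^2\le(1+\epsilon)\,\Delta^2. \tag{2}$$
This requires exact recovery when $\Delta=0$. It must also hold when the residual is larger than the signal, or is concentrated on a few slices, fibers or entries. A method is judged on two counts.

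- **Sample size.** The expected number $pn^k$ of revealed entries should be small, and should not depend on the conditioning of $A$ or on the shape of the residual.
- **Running time.** It should be polynomial. Polynomial-time methods are believed to need about $n^{k/2}$ entries in the presence of noise [3].

### 1.1 Contributions

For $k=3$ and a sample $\Omega$, Barak and Moitra [3] bounded the mean absolute error by twice the noise level plus an additive term
$$\tilde O\Big(r^*\sqrt{n^{3/2}/|\Omega|}\Big),$$
where $r^*$ is the total weight of the rank-one components. Foster and Risteski [9] later competed with bounded orthogonal tensors of rank $r$, with additive excess mean squared error
$$\tilde O\big(r^2n^{3/2}/|\Omega|\big).$$
Neither term vanishes with the noise. For matrices, Kelner et al. [15] obtained error $r^{1.5+o(1)}\Delta$ and pointed out that no obstacle to $O(\Delta)$ was known. Applied to an unfolding of $A$, their algorithm gives error $\mathrm{poly}(r)\Delta$ from about $n^{\lceil k/2\rceil}\mathrm{poly}(r)$ entries. To our knowledge, even error $O(\Delta)$ from $n^{3/2}\mathrm{poly}(r,\log n)$ entries in polynomial time was open for $k=3$.

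Theorems 1 and 2 show that (2) is attainable in polynomial time from
$$O\big((\mu rn)^{k/2}\,\ell\,(\log n+\epsilon^{-1})\big)$$
entries, where $\ell=1$ for even $k$ and $\ell=\log n$ for odd $k$. Theorem 3 shows that with unlimited time the answer for $\mathcal M_\tau$ is
$$\Theta\big((\mu r)^{k-1}n\,(\log n+\epsilon^{-1})\big)$$
when $\epsilon\ge\tau^{(k-1)/2}$. Theorem 4 relates the gap between the two bounds to noisy $k$-XOR.

The main step is a semidefinite program whose excess error is bounded by the squared Frobenius norm of the current residual times $O(\tau^{k/2}\ell/p)$, however unevenly that residual is spread. The difficult case is odd $k$.

## 2 Preliminaries and Previous Work

Throughout, $n\ge2$, $1/n\le\tau\le1$ and $0<\epsilon\le1$. The letters $C,c$ denote positive constants that depend only on $k$. We write $\|\cdot\|_{\rm op}$ for the spectral norm, $\circ$ for the entrywise product, and $\sigma$ for an array of independent uniform signs. All projectors are orthogonal, and $\Pi^\perp=I-\Pi$.

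For a set $S$ of modes, $Y_{(S)}$ is the unfolding of $Y$ whose rows are indexed by the modes in $S$. The *leverage scores* of $Y$ in mode $a$ are the diagonal entries of the projector onto the column space of $Y_{(a)}$. A matrix with a mode subscript, such as $\Pi_a$, acts on a tensor along that mode. Thus $M\in\mathcal M_\tau$ if and only if $M=\Pi_1\cdots\Pi_kM$ for some projectors with diagonal entries at most $\tau$. These projectors form a compact set, so the minimum in (1) is attained.

A *sample of rate $p$* contains each index independently with probability $p$. It can be turned into independent samples of rates $q_1,q_2,\dots$ whenever $\sum_tq_t\le p$. To do so, thin it to rate $1-\prod_t(1-q_t)$, and assign each surviving index to a nonempty set of samples drawn from the appropriate conditional law.

Let $\mathcal P_t$ be the set of matrices $0\preceq P\preceq I$ with all diagonal entries at most $t$. For a compact convex set $\mathcal P$ of matrices between $0$ and $I$, define
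$$\phi_{\mathcal P}(X)=\min\{\|U\|^2: X=P^{1/2}U,\ P\in\mathcal P\},\qquad \psi_{\mathcal P}(W)=\max_{P\in\mathcal P}\langle P,W\rangle .$$
We write $\phi_t,\psi_t$ when $\mathcal P=\mathcal P_t$. By Schur complements, $\phi_{\mathcal P}(X)\le s$ holds if and only if
$$\begin{pmatrix}P&X\\X^T&W\end{pmatrix}\succeq0\quad\text{and}\quad \operatorname{tr}W\le s\qquad\text{for some }P\in\mathcal P\text{ and some }W .$$

The following lines of work are closest to ours.

- **Exact tensor completion.** Potechin and Steurer [20] recover orthogonal third-order tensors from $\tilde O(rn^{3/2})$ entries and tolerate inverse-polynomial noise. Liu and Moitra [18] handle well-conditioned non-orthogonal factors. Yuan and Zhang [26] use incoherent tensor norms, with no polynomial-time guarantee.
- **Random noise.** Sharp rates are known for independent centered noise, under assumptions on conditioning and signal strength [24].
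- **Matrices.** Nuclear norm minimization recovers a noiseless matrix from $O(\mu rn\log n)$ entries [13, 25]. Its classical guarantee under arbitrary noise is $O(\sqrt n\,\Delta)$ [5].
- **Convex estimators.** Functions like $\phi$ appear in multi-task learning [2] and in perspective relaxations of rank [4]. Our objective has the form of $Q$-aggregation [7].
- **Spectral certificates.** The Cauchy–Schwarz step with an exchange of indices comes from XOR refutation and tensor PCA [3, 14]. Random signs on an arbitrary support were treated in [1]. Grothendieck's inequality was applied to sparse random matrices in [12].
- **Use of samples.** Correcting a residual with fresh samples is the idea of golfing [11]. Charging $\epsilon^{-1}$ only to a variance term, so that it adds to the logarithm, is known from sampled least squares [8, 23]. Random rounding as a way to reuse randomness is due to Saks and Zhou [21].

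## 3 Main Results

Call a set $\mathcal C$ of pairs $(Y,s)$ *admissible* if it is closed and convex, all its points satisfy $s\ge\|Y\|^2$, and it contains $(M,\|M\|^2)$ for every $M\in\mathcal M_\tau$. Let $\mathrm{Fit}(B)$ be the $Y$-component of the solution of the convex program
$$\min_{(Y,s)\in\mathcal C}\ \|B-Y\|^2+\tfrac12\big(s-\|Y\|^2\big). \tag{3}$$

> **Algorithm 1.**
> 1. **Input:** a starting tensor $X_0$, an integer $K$, an accuracy $\epsilon$, a rate $q$.
> 2. Form independent samples $\Omega_1,\dots,\Omega_{K+1}$ of rates $q_1=\dots=q_K=q$ and $q_{K+1}=q/\epsilon$.
> 3. For $t=1,\dots,K+1$, set $X_t=\mathrm{Fit}\big(X_{t-1}+q_t^{-1}\mathbf 1_{\Omega_t}\circ(A-X_{t-1})\big)$.
> 4. **Return** $\hat A=X_{K+1}$.

We use two admissible sets. The first, $\mathcal C_{\rm hull}$, is the smallest one. To define the second, put $l=\lfloor k/2\rfloor$ and merge the modes into three groups of $k-2l$, $l$ and $l$ modes. Tensors become three-way arrays with indices $(i,j,h)$. For even $k$ the index $i$ takes a single value. Put
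$$\tau_1=\tau^{k-2l},\qquad\tau_2=\tau_3=\tau^l,\qquad\tau_S=\prod_{a\in S}\tau_a .$$

For a square matrix indexed by pairs $(j,h)$, the partial transpose is defined by $Z^\Gamma_{(j,h'),(j',h)}=Z_{(j,h),(j',h')}$. It preserves inner products and symmetry. Let $\mathcal Q$ be the set of matrices $0\preceq P\preceq I$ on these pairs for which there are $P_2\in\mathcal P_{\tau_2}$ and $P_3\in\mathcal P_{\tau_3}$ such that

- each principal block of $P$ with $h$ fixed is $\preceq\tau_3P_2$;
- each principal block of $P$ with $j$ fixed is $\preceq\tau_2P_3$.

In particular $\mathcal Q\subseteq\mathcal P_{\tau_2\tau_3}$. The set $\mathcal C_{\rm sdp}$ consists of the pairs $(Y,s)$ for which there are symmetric $L,Z$ with
$$\phi_{\tau_S}(Y_{(S)})\le s\quad\text{for all }\emptyset\ne S\subsetneq\{1,2,3\}, \tag{4}$$
$$\begin{pmatrix}L&Y_{(1)}\\Y_{(1)}^T&Z\end{pmatrix}\succeq0,\qquad \phi_{\tau_1}(L)\le s,\qquad\phi_{\mathcal Q}(Z^\Gamma)\le s. \tag{5}$$
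With this set, (3) is a semidefinite program of size $n^{O(k)}$.

**Theorem 1 (Arbitrary Real Tensors).** *Let $p\ge C\tau^{k/2}\ell\,(K+\epsilon^{-1})$ and let $X_0$ be independent of the sample. For every $A$, Algorithm 1 with $\mathcal C_{\rm sdp}$ and $q=C\tau^{k/2}\ell$ satisfies*
$$\mathbb E\big(\|A-\hat A\|^2-\Delta^2\big)_+\le\epsilon\big(\Delta^2+2^{-K}\|A-X_0\|^2\big). \tag{6}$$

For inputs of finite precision the additive term can be removed, and the sample size depends only on the logarithm of the number of bits.

**Theorem 2 (Relative Error in Polynomial Time).** *Suppose that the entries of $A$ are integers of absolute value at most $2^b$, where $b\ge1$, and that*
$$p\ge C\,\tau^{k/2}\,\ell\,\big(\log(nb)+\epsilon^{-1}\big).$$
*There is an algorithm that, given $\tau,\epsilon,b,p$ and the revealed entries, runs in time $\mathrm{poly}(n^k,b)$ and satisfies (2) with probability at least $0.9$.*

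It follows that $\|\hat A-M\|\le(2+\epsilon)\|A-M\|$ for every $M\in\mathcal M_\tau$. The output itself need not have low rank.

Call an estimator *$\epsilon$-accurate at rate $p$* if it satisfies (2) with probability at least $0.9$ for every $A$ with entries in $\{0,\pm1\}$.

**Theorem 3 (Optimal Sample Size).**

*(a) With $\mathcal C_{\rm hull}$ in place of $\mathcal C_{\rm sdp}$, Theorems 1 and 2 hold with $\tau^{k-1}$ in place of $\tau^{k/2}\ell$, apart from the running time.*

*(b) Let $1/\tau$ be an integer and $\epsilon\ge\tau^{(k-1)/2}$. If some estimator is $\epsilon$-accurate at rate $p$, then $p\ge c\min\{1,\ \tau^{k-1}(\log n+\epsilon^{-1})\}$.*

In *noisy $k$-XOR* with bias $\beta$, one sees a sample of the entries of a $\pm1$ tensor on $[m]^k$. Under the null law the entries are independent and uniform. Under the planted law they are independent with mean $\beta\,x^1\otimes\cdots\otimes x^k$, for hidden uniform sign vectors $x^a$.

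**Theorem 4 (Reduction from Noisy XOR).** *Let $m=1/\tau$ be an integer, $\max\{p,m^{-k}\}\le\epsilon\le10^{-5}$ and $\beta^2=12800\epsilon$. One call to an estimator that is $\epsilon$-accurate at rate $p$, with polynomial additional time, distinguishes the two laws with advantage at least $1/2$ from $pm^k+100\beta^{-2}$ entries in expectation.*

Polynomial-time tests are conjectured to need $m^{k/2-o(1)}\beta^{-2}$ entries; see [3, 16] for related evidence. If so, polynomial-time completion needs $p\ge\tau^{k/2+o(1)}/\epsilon$ whenever $\tau\le n^{-\Omega(1)}$ and $\tau^{k/4}\le\epsilon\le10^{-5}$. This conclusion is conditional. The four theorems are not.

## 4 Proof

Section 4.1 collects the tools. Section 4.2 contains the main estimate and proves Theorem 1. Sections 4.3 to 4.5 prove Theorems 2 to 4.

### 4.1 Key Lemmas

We use five known facts.

- **(F1) Grothendieck's inequality for semidefinite matrices [19].** For every matrix $F$, $\psi_t(FF^T)\le\frac{\pi t}2\max_\eta\|\eta^TF\|^2$, where $\eta$ ranges over sign vectors.
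- **(F2) Symmetrization and contraction [17, Lemma 6.3 and Theorem 4.12].** For independent random vectors $F_x$,
$$\mathbb E\sup_{\|y\|\le1}\Big|\sum_x\big(|\langle F_x,y\rangle|-\mathbb E|\langle F_x,y\rangle|\big)\Big|^2\le16\sum_x\mathbb E\|F_x\|^2 .$$
- **(F3) Matrix Rademacher series [22, Theorem 1.5, integrated].** If $H=\sum_e\sigma_eW_e$ for fixed $m\times m$ matrices $W_e$, then
$$\mathbb E\|H\|_{\rm op}^2\le2(1+\ln 2m)\max\{\|\mathbb EHH^T\|_{\rm op},\|\mathbb EH^TH\|_{\rm op}\}.$$
- **(F4) Decoupling [10, Theorem 8.11].** For a seminorm $\kappa$, vectors $v_{ef}$ and an independent copy $\sigma'$ of $\sigma$,
$$\mathbb E\,\kappa\Big(\sum_{e\ne f}\sigma_e\sigma_fv_{ef}\Big)\le4\,\mathbb E\,\kappa\Big(\sum_{e,f}\sigma_e\sigma'_fv_{ef}\Big).$$
- **(F5) Gaussian comparison [17, Chapters 3 and 4].** For a seminorm $\kappa$ and a standard Gaussian array $g$, $\mathbb E\kappa(\sigma\circ R)^2\le C(\mathbb E\kappa(g\circ R))^2$. Also, if each increment of one centered Gaussian process has variance at most that of the same increment of another, then the expected suprema are ordered in the same way (Sudakov–Fernique).

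Fix a minimizer $M$ in (1) and an admissible set $\mathcal C$. For $(Y,s)\in\mathcal C$ put
$$d(Y,s)^2=s-2\langle Y,M\rangle+\|M\|^2=\|Y-M\|^2+s-\|Y\|^2 .$$
Let $\nu(E)$ be the least nonnegative number such that $|\langle E,Y-M\rangle|\le\nu(E)\,d(Y,s)$ on $\mathcal C$. Since $d\ge\|Y-M\|$, it is finite, and $\nu$ is a seminorm.

Lemmas 1 and 2 reduce the upper bounds to an estimate for $\nu$. Lemmas 3 to 5 are used to prove that estimate, and Lemma 6 is used for the lower bounds.

**Lemma 1 (Deterministic Bound).** *For every $E$, $\ \|A-\mathrm{Fit}(A+E)\|^2\le\Delta^2+2\nu(E)^2$.*

*Proof.* Let $B=A+E$, let $(Y,s)$ solve (3), and write $d=d(Y,s)$. The objective is an affine function plus $\frac12\|Y\|^2$. By first-order optimality, its value at $(M,\|M\|^2)$ exceeds the minimum by at least $\frac12\|Y-M\|^2$. Hence $\|B-Y\|^2+\frac12d^2\le\|B-M\|^2$. Expanding $B$ gives
$$\|A-Y\|^2\le\Delta^2+2\langle E,Y-M\rangle-\tfrac12d^2\le\Delta^2+2\nu(E)d-\tfrac12d^2\le\Delta^2+2\nu(E)^2.\qquad\square$$

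**Lemma 2.** *Suppose that*
$$\mathbb E\,\nu(\sigma\circ R)^2\le\vartheta\|R\|^2\quad\text{for every fixed tensor }R. \tag{7}$$
*Then Algorithm 1 with $q=8\vartheta$ satisfies (6).*

*Proof.* Condition on $X_{t-1}$ and put $R=A-X_{t-1}$ and $\delta=\mathbf 1_{\Omega_t}$. The argument of Fit in round $t$ is $A+E$ with $E=(\delta/q_t-1)\circ R$. Let $\delta'$ be an independent copy of $\delta$. The entries of $\delta-\delta'$ are independent and symmetric, with variance at most $2q_t$. Jensen's inequality, followed by (7) with $\delta,\delta'$ fixed, gives
$$\mathbb E\nu(E)^2\le\mathbb E\,\nu\big(\sigma\circ(\delta-\delta')\circ R/q_t\big)^2\le2\vartheta\|R\|^2/q_t .$$
By Lemma 1,
$$\mathbb E\big(\|A-X_t\|^2-\Delta^2\big)_+\le\frac{4\vartheta}{q_t}\,\mathbb E\|A-X_{t-1}\|^2 .$$
The factor is $1/2$ for $t\le K$, so $\mathbb E\|A-X_K\|^2\le2\Delta^2+2^{-K}\|A-X_0\|^2$. In the last round it is $\epsilon/2$. $\square$

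**Lemma 3.** *Let $\phi_{\mathcal P}(X)\le s$, let $X_*$ have the same size as $X$, and put $e^2=s-2\langle X,X_*\rangle+\|X_*\|^2$. Let $Q$ be a projector with $X_*Q=0$, and let $\Pi\in\mathcal P$ be a projector. Then $\|X-X_*\|\le e$, and for every $F$,*
$$|\langle F,XQ\rangle|\le\psi_{\mathcal P}(FF^T)^{1/2}e,\qquad|\langle F,\Pi^\perp XQ\rangle|\le2\psi_{\mathcal P}(FF^T)^{1/2}e .$$

*Proof.* Write $X=P^{1/2}U$ with $P\in\mathcal P$ and $\|U\|^2\le s$. Since $P\preceq I$, we have $\|X\|^2\le s$, which gives the first claim. Using $X_*=X_*Q^\perp$,
$$\|UQ\|^2\le s-\|UQ^\perp\|^2\le s-\|XQ^\perp\|^2\le s-2\langle XQ^\perp,X_*\rangle+\|X_*\|^2=e^2 .$$
The second claim follows from $\langle F,XQ\rangle=\langle P^{1/2}F,UQ\rangle$. For the third, note that $|\langle F,\Pi XQ\rangle|\le\|\Pi F\|\,\|(X-X_*)Q\|$ and $\|\Pi F\|^2\le\psi_{\mathcal P}(FF^T)$. $\square$

**Lemma 4.** *Let $R$ be an array indexed by $(x,u,z)$. Let $\omega,\omega'$ be probability vectors such that $\sum_{x,u}R_{xuz}^2\le\omega'_z$ for all $z$, and $\omega_x\ge\omega'_z$ whenever $R_{xuz}\ne0$. Let $\Pi\in\mathcal P_t$ be a projector acting on the index $u$. Let $F$ be the unfolding of $\Pi(\sigma\circ R)$ with rows $F_x$. Then, for every $t'>0$,*
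$$\mathbb E\max_\eta\|\eta^TF\|^2\le25t,\qquad\mathbb E\,\psi_{t'}(FF^T)\le40\,t\,t' .$$
*The same holds with standard Gaussians in place of $\sigma$.*

*Proof.* We have $\max_\eta\|\eta^TF\|=\sup_{\|y\|\le1}\sum_x|\langle F_x,y\rangle|$. Fix $y$ with $\|y\|\le1$. Then $(\Pi y)_{uz}^2\le t\|y_{\cdot z}\|^2$. Summing only over nonzero terms, Cauchy–Schwarz gives
$$\Big(\sum_x\mathbb E|\langle F_x,y\rangle|\Big)^2\le\sum_x\frac{\mathbb E\langle F_x,y\rangle^2}{\omega_x}\le t\sum_z\|y_{\cdot z}\|^2\sum_{x,u}\frac{R_{xuz}^2}{\omega'_z}\le t .$$
Moreover $\sum_x\mathbb E\|F_x\|^2=\sum_{x,u,z}R_{xuz}^2\Pi_{uu}\le t$. By (F2), the supremum has $L_2$ norm at most $\sqrt t+4\sqrt t$. The second bound follows from (F1). $\square$

When there is no index $u$, we apply Lemma 4 with $t=1$.

**Lemma 5 (Splitting a Rademacher Series).** *Let $H=\sum_e\sigma_eW_e$ be $m\times m$, with $m\ge2$. Put $V=\mathbb EHH^T$ and $V'=\mathbb EH^TH$, and suppose $\operatorname{tr}V\le1$. There are a decomposition $H=H_1+H_2$ and a random number $\lambda$ with $\mathbb E\lambda\le C\log^2m$ such that*
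$$H_1H_1^T\preceq\lambda(V+I/m),\qquad H_2^TH_2\preceq\lambda(V'+I/m).$$

*Proof.* The matrices $V+I/m$ and $V'+I/m$ have spectra in $[1/m,2]$. For integers $0\le t\le\log_2(2m)$ put $u_t=2^t/m$, and let $J_t,J'_t$ be their spectral projectors for $[u_t,2u_t)$. Write $J_{<t}$ and $J'_{\le t}$ for partial sums, and set
$$H_{1,t}=J_tHJ'_{\le t},\qquad H_{2,t}=J_{<t}HJ'_t,\qquad H_a=\sum_tH_{a,t}.$$
Then $H=H_1+H_2$. We have
$$\mathbb EH_{1,t}H_{1,t}^T\preceq J_tVJ_t\preceq2u_tI,\qquad\mathbb EH_{1,t}^TH_{1,t}\preceq J'_{\le t}V'J'_{\le t}\preceq2u_tI,$$
and the same upper bounds hold for $H_{2,t}$. By (F3), the number $\lambda=\sum_{a,t}\|H_{a,t}\|_{\rm op}^2/u_t$ has mean at most $C\log^2m$. The matrices $(V+I/m)^{-1/2}H_{1,t}$ have orthogonal ranges, so
$$\|(V+I/m)^{-1/2}H_1\|_{\rm op}^2\le\sum_t\|H_{1,t}\|^2_{\rm op}/u_t\le\lambda .$$
The argument for $H_2^T$ is the same. $\square$

**Lemma 6.** *Let $M_0\in\mathcal M_\tau$ have $S$ nonzero entries, all equal to $\pm\beta$, where $\beta^2=12800\epsilon\le1/4$ and $\max\{p,1/S\}\le\epsilon$. Let $A$ have independent $\pm1$ entries with mean $M_0$ on this support, and vanish elsewhere. Run an estimator that is $\epsilon$-accurate at rate $p$. Let $\tilde M$ equal its output on the unobserved part of the support, and zero elsewhere. Then $\|\tilde M-M_0\|^2\le0.01\beta^2S$ with probability at least $3/4$.*

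*Proof.* Let $\Omega$ and $U$ be the observed and unobserved parts of the support. Put $\xi=A-M_0$ and $V=(M_0-\hat A)_U$. Given the sample and the output, the entries of $\xi_U$ are independent and centered, with variance at most $1$. So $|\langle\xi_U,V\rangle|\le4\|V\|$ with probability at least $15/16$, and then
$$\|A-\hat A\|^2\ge\|\xi_U+V\|^2\ge\|\xi_U\|^2+\tfrac12\|V\|^2-32 .$$
If (2) also holds, then $\Delta\le\|\xi\|$ gives
$$\|\tilde M-M_0\|^2=\|V\|^2+\|(M_0)_\Omega\|^2\le64+2\big(\epsilon\|\xi\|^2+\|\xi_\Omega\|^2+\|(M_0)_\Omega\|^2\big).$$
The bracket has mean at most $(\epsilon+p)S$, so it is at most $32\epsilon S$ with probability at least $15/16$. The bound is then at most $128\epsilon S=0.01\beta^2S$. The three events hold together with probability at least $0.9-1/8>3/4$. $\square$

### 4.2 Proof of Theorem 1

We work with the three merged modes. Let $\Pi_a\in\mathcal P_{\tau_a}$ be the Kronecker product of the mode projectors of $M$ in group $a$, so that $\Pi_aM=M$. Put $\Pi=\Pi_2\otimes\Pi_3$ and $\theta=\tau^{k/2}$. Then $\Pi\in\mathcal Q$, and
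$$\sqrt{\tau_1\tau_2\tau_3}=\theta,\qquad\tau_a\tau_b\le\theta\quad(a\ne b).$$

We first check that $\mathcal C_{\rm sdp}$ is admissible. It is convex, and (4) implies $s\ge\|Y\|^2$. It is closed because all auxiliary variables are bounded in terms of $s$. Put
$$L_*=(M_{(1)}M_{(1)}^T)^{1/2},\qquad Z_*=(M_{(1)}^TM_{(1)})^{1/2}.$$
The singular value decomposition shows that $\|L_*\|=\|Z_*\|=\|M\|$ and
$$\begin{pmatrix}L_*&\pm M_{(1)}\\\pm M_{(1)}^T&Z_*\end{pmatrix}\succeq0. \tag{8}$$
Also $L_*=\Pi_1L_*\Pi_1$ and $Z_*=\Pi Z_*\Pi$. The identity $(\Pi Z\Pi)^\Gamma=\Pi Z^\Gamma\Pi$ holds for Kronecker products $Z$, and hence for all $Z$. Thus $Z_*^\Gamma=\Pi Z_*^\Gamma\Pi$. So $(M,\|M\|^2)$ satisfies (4) and (5), with these projectors as witnesses. The same argument applies to every element of $\mathcal M_\tau$.

By Lemma 2 it remains to prove (7) with $\vartheta=C\theta\ell$. Assume $\|R\|=1$. The squared entries of $R$ then form a probability distribution $w$. We write $w_a$ and $w_{bc}$ for its marginals, evaluated at the relevant coordinates of an entry. A *part* of $R$ is its restriction to a fixed set of entries. Since $\nu$ is a seminorm, we may split $R$ into a bounded number of parts $R'$ and treat each $E=\sigma\circ R'$ separately.

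Let $(Y,s)$ range over $\mathcal C_{\rm sdp}$, and write $D=Y-M$ and $d=d(Y,s)$. Call an expression *controlled* if its absolute value is at most $\xi d$, where $\xi$ does not depend on $(Y,s)$ and $\mathbb E\xi^2\le C\theta$. Below, $\{a,b,c\}=\{1,2,3\}$.

**Step 1: for every part and every $a$, the term $\langle E,\Pi_aD\rangle$ is controlled.** After splitting the part in two and exchanging $b$ and $c$ if necessary, we may assume $w_b\ge w_c$ on its support. Since $\Pi_c^\perp M=0$,
$$\langle E,\Pi_aD\rangle=\langle\Pi_a\Pi_cE,D\rangle+\langle\Pi_aE,\Pi_c^\perp Y\rangle .$$
The first term is controlled because $\mathbb E\|\Pi_a\Pi_cE\|^2\le\tau_a\tau_c$. For the second, apply Lemma 3 with $X=Y_{(b)}$, $X_*=M_{(b)}$, $Q=I\otimes\Pi_c^\perp$ and $F=(\Pi_aE)_{(b)}$. It is at most $\psi_{\tau_b}(FF^T)^{1/2}d$ in absolute value. Lemma 4, with $x,u,z$ the indices of modes $b,a,c$, gives $\mathbb E\psi_{\tau_b}(FF^T)\le40\tau_a\tau_b$.

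For even $k$ we have $\Pi_1=1$, so Step 1 finishes the proof. From now on $k$ is odd.

**Step 2: a part on which $w_{bc}\ge w_a$ for a fixed $a$.** Write $D=\Pi_aD+\Pi_a^\perp Y$. Step 1 handles the first summand. Lemma 3 with $X=Y_{(bc)}$ and $Q=\Pi_a^\perp$ gives
$$|\langle E,\Pi_a^\perp Y\rangle|\le\psi_{\tau_b\tau_c}\big(E_{(bc)}E_{(bc)}^T\big)^{1/2}d .$$
This is controlled by Lemma 4.

After removing three such parts, we are left with a part $R'$ on which
$$w_1\ge w_{23},\qquad w_2\ge w_{13},\qquad w_3\ge w_{12}. \tag{9}$$

**Step 3: reduction of the remaining part to a quadratic form.** In this step we identify tensors with their mode-1 unfoldings. We have
$$D=\Pi_1D+\Pi_1^\perp D\,\Pi+\Pi_1^\perp Y\,\Pi^\perp .$$
The inner product of $E$ with the first summand is controlled by Step 1. Its inner product with the second is controlled because $\mathbb E\|E\Pi\|^2\le\tau_2\tau_3$.

For the third, let $L,Z$ be as in (5) and put
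$$e_L^2=s-2\langle L,L_*\rangle+\|M\|^2,\qquad e_Z^2=s-2\langle Z,Z_*\rangle+\|M\|^2 .$$
The block matrix in (5) has nonnegative inner product with the matrix (8) taken with minus signs. Hence $\langle L,L_*\rangle+\langle Z,Z_*\rangle\ge2\langle Y,M\rangle$, and
$$e_Le_Z\le\tfrac12(e_L^2+e_Z^2)\le d^2. \tag{10}$$

Let $\alpha_i=w_1(i)$ and $\Lambda=\operatorname{diag}(\alpha_i^{1/2})$. Write $E=\Lambda^{1/2}F$, where $F$ has a zero row whenever $\alpha_i=0$. Such $i$ are omitted from the sums below. Put $G=F^TF$. By (5) we can factor
$$\Pi_1^\perp L\Pi_1^\perp=U_1U_1^T,\qquad\Pi_1^\perp Y\Pi^\perp=U_1U_2^T,\qquad\Pi^\perp Z\Pi^\perp=U_2U_2^T .$$
Cauchy–Schwarz gives
$$\langle E,\Pi_1^\perp Y\Pi^\perp\rangle^2=\langle FU_2,\Lambda^{1/2}U_1\rangle^2\le\langle\Lambda,\Pi_1^\perp L\Pi_1^\perp\rangle\,\langle G,\Pi^\perp Z\Pi^\perp\rangle. \tag{11}$$
Since $\psi_{\tau_1}(\Lambda^2)\le\tau_1\sum_i\alpha_i=\tau_1$, Lemma 3 bounds the first factor by $2\sqrt{\tau_1}\,e_L$.

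To bound the second factor, define the seminorm
$$\begin{aligned}\kappa(G)={}&\|\Pi G\|+\|G\Pi\|+\|\Pi G^\Gamma\|+\|G^\Gamma\Pi\|\\&+2\inf_{G^\Gamma=H_1+H_2}\Big[\psi_{\mathcal Q}(H_1H_1^T)^{1/2}+\psi_{\mathcal Q}(H_2^TH_2)^{1/2}\Big].\end{aligned}$$
Let $W=Z-Z_*$. Lemma 3, applied to $Z^\Gamma$ and $Z_*^\Gamma$, gives $\|W\|\le e_Z$. Since $W-\Pi^\perp W\Pi^\perp=\Pi W+\Pi^\perp W\Pi$,
$$|\langle G,\Pi^\perp Z\Pi^\perp\rangle-\langle G,W\rangle|\le(\|\Pi G\|+\|G\Pi\|)\,e_Z .$$
In the same way, $\langle G,W\rangle=\langle G^\Gamma,W^\Gamma\rangle$ differs from $\langle G^\Gamma,\Pi^\perp Z^\Gamma\Pi^\perp\rangle$ by at most $(\|\Pi G^\Gamma\|+\|G^\Gamma\Pi\|)e_Z$. The matrix $\Pi^\perp Z^\Gamma\Pi^\perp$ is symmetric, so the last claim of Lemma 3 can be applied with test matrices $H_1$ and $H_2^T$. Altogether the second factor in (11) is at most $\kappa(G)e_Z$. By (10),
$$\langle E,\Pi_1^\perp Y\Pi^\perp\rangle^2\le2\sqrt{\tau_1}\,\kappa(G)\,d^2. \tag{12}$$

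**Step 4: $\mathbb E\kappa(G)\le C\sqrt{\tau_2\tau_3}\log n$.** The diagonal part $G_0$ of $G$ is deterministic. By (9), its entries satisfy
$$\sum_i\frac{(R'_{ijh})^2}{\sqrt{\alpha_i}}\le\sqrt{w_{23}(j,h)} .$$
Thus $\operatorname{tr}G_0^2\le1$. Since $G_0^\Gamma=G_0$ and $\mathcal Q\subseteq\mathcal P_{\tau_2\tau_3}$, we get $\kappa(G_0)\le6\sqrt{\tau_2\tau_3}$.

By (F4), $\mathbb E\kappa(G-G_0)\le4\,\mathbb E\kappa(G')$, where $E'=\sigma'\circ R'$ and
$$G'_{(j,h),(j',h')}=\sum_i\frac{E_{ijh}E'_{ij'h'}}{\sqrt{\alpha_i}} .$$
The entries of $G'$ are centered and uncorrelated, with total variance at most $\sum_i\alpha_i^2/\alpha_i=1$. Therefore each of the first four terms of $\kappa(G')$ has second moment at most $\tau_2\tau_3$.

For the last term, condition on $E$. Then $H=(G')^\Gamma$ is a Rademacher series in $\sigma'$, with rows $(j,h')$ and columns $(j',h)$. Let $E_i$ be the slice $(E_{ijh})_{j,h}$. The matrix $V=\mathbb E_{\sigma'}HH^T$ is block diagonal in $h'$, and $V'=\mathbb E_{\sigma'}H^TH$ is block diagonal in $j'$. Their blocks are
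$$V_{h'}=\sum_i\frac{\sum_{j'}(R'_{ij'h'})^2}{\alpha_i}\,E_iE_i^T,\qquad V'_{j'}=\sum_i\frac{\sum_{h'}(R'_{ij'h'})^2}{\alpha_i}\,E_i^TE_i .$$
It follows that $\sum_{h'}V_{h'}\preceq E_{(2)}E_{(2)}^T$, that $\sum_{j'}V'_{j'}\preceq E_{(3)}E_{(3)}^T$, and that $\operatorname{tr}V\le1$. The block conditions in the definition of $\mathcal Q$ now give
$$\psi_{\mathcal Q}(V)\le\tau_3\,\psi_{\tau_2}\big(E_{(2)}E_{(2)}^T\big),\qquad\psi_{\mathcal Q}(V')\le\tau_2\,\psi_{\tau_3}\big(E_{(3)}E_{(3)}^T\big).$$
By the last two inequalities in (9) and Lemma 4, each right side has mean at most $40\tau_2\tau_3$.

Split $H$ by Lemma 5, with $m=n^{k-1}$. Since $\psi_{\mathcal Q}(I/m)\le\tau_2\tau_3$, taking expectations first over $\sigma'$ and then over $\sigma$ yields
$$\mathbb E\,\psi_{\mathcal Q}(H_1H_1^T)+\mathbb E\,\psi_{\mathcal Q}(H_2^TH_2)\le C\tau_2\tau_3\log^2n .$$
Jensen's inequality completes Step 4.

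The coefficient of $d^2$ in (12) therefore has mean at most $C\theta\log n$. All other terms are controlled, so (7) holds with $\vartheta=C\theta\ell$. $\square$

### 4.3 Proof of Theorem 2

We first assume that (3) is solved exactly. Put $N=n^k$, $T=\lceil b+\log_2N\rceil$, $\gamma=100NT$ and $\rho_t=2^{b-t}N$. Then $\|A\|\le\rho_0$ and $\rho_T\le1$.

**A coarse estimate from one batch of samples.** Draw the samples for Algorithm 1 once, with accuracy $1$ and $K=\lceil\log_2(N\gamma^4)\rceil$. Let $\mathrm{Pass}(X)$ be its output when started at $X$. Draw independent uniform $u_t\in[0,1)$ and define, entrywise,
$$\mathrm{rd}_t(x)=\gamma\rho_t\big\lfloor x/(\gamma\rho_t)+u_t\big\rfloor .$$
Set $A_0=0$. For $t<T$, let $A_{t+1}$ be the projection of $\mathrm{Pass}(\mathrm{rd}_t(A_t))$ onto the ball of radius $\rho_t$ around $A_t$. Consider two events.

1. For all $t<T$, the map $\mathrm{rd}_t$ is constant within distance $\rho_t$ of each entry of $A$. This fails with probability at most $2NT/\gamma=0.02$.
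2. For all $t<T$ with $\rho_t\ge\gamma\Delta$, we have $\|A-\mathrm{Pass}(\mathrm{rd}_t(A))\|\le\rho_{t+1}$. The tensor $\mathrm{rd}_t(A)$ is independent of the samples, and its squared distance from $A$ is at most $N\gamma^2\rho_t^2$. By (6) the expected squared error is at most $3\rho_t^2/\gamma^2$. So this event fails with probability at most $12T/\gamma^2\le0.01$.

Suppose both hold. If $t<T$, $\|A-A_t\|\le\rho_t$ and $\rho_t\ge\gamma\Delta$, then $\mathrm{rd}_t(A_t)=\mathrm{rd}_t(A)$. The ball around $A_t$ contains $A$, so $\|A-A_{t+1}\|\le\rho_{t+1}$. By induction, $\|A-A_{t^*}\|\le\rho_{t^*}$ at the first index $t^*$ with $t^*=T$ or $\rho_{t^*}<\gamma\Delta$. The later steps move by at most $2\rho_{t^*}$ in total. Hence
$$\|A-A_T\|\le3\max\{\gamma\Delta,1\}.$$

**Refinement.** Put $\epsilon'=\epsilon/8$. Run Algorithm 1 from $A_T$ on fresh samples, with accuracy $\epsilon'/40$ and $K=\lceil\log_2(9\gamma^2/\epsilon'^2)\rceil$, and call the output $X$. The right side of (6) is at most $(\epsilon'\Delta^2+\epsilon'^3)/20$. By Markov's inequality, with total probability at least $0.92$,
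$$\|A-X\|^2\le(1+\epsilon')\Delta^2+\epsilon'^3. \tag{13}$$
The rates of all samples used sum to at most $C\tau^{k/2}\ell(\log(nb)+\epsilon^{-1})$.

**Final rounding.** Let $X'$ be a nearest integer tensor to $X$. Output $\hat A=X'$ if $\|X-X'\|\le\epsilon'$, and $\hat A=X$ otherwise. There is nothing to prove if $\hat A=A$. If $\hat A=X$, then $\|A-X\|>\epsilon'$. If $\hat A=X'\ne A$, then $\|A-X'\|\ge1$, so $\|A-X\|\ge(1-\epsilon')\|A-X'\|\ge\epsilon'$. In both cases $\epsilon'^3\le\epsilon'\|A-X\|^2$, and (13) gives
$$\|A-\hat A\|^2\le\frac{1+\epsilon'}{(1-\epsilon')^3}\,\Delta^2\le(1+\epsilon)\Delta^2 .$$

**Precision and running time.** Comparison with $(0,0)$ shows that the solution of (3) has $s\le4\|B\|^2$. Adding the constraint $s\le4\|B\|^2+2$ bounds all variables. The program is strictly feasible, with inverse-polynomial margin, at $Y=0$, $s=1$ and suitable multiples of the identity. Its objective is strongly convex in $Y$. The ellipsoid method therefore finds $\mathrm{Fit}(B)$ within distance $\eta\le1$ in time polynomial in the input length and $\log(1/\eta)$.

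With this error, Lemma 1 holds with $(1+\eta)\Delta^2+2\eta$ in place of $\Delta^2$ and $4\nu^2$ in place of $2\nu^2$. The preceding arguments use Fit only through Lemma 1. So (13) remains true if we take $\eta=\epsilon'^3/10$, double $q$, and halve the accuracy parameter in the refinement. Finally, $p\le1$ forces $\epsilon^{-1}\le N$, so the total time is $\mathrm{poly}(N,b)$. $\square$

### 4.4 Proof of Theorem 3

**(a)** By Lemma 2 and Section 4.3, it suffices to prove (7) for $\mathcal C_{\rm hull}$ with $\vartheta=C\tau^{k-1}$. Since $d^2$ is affine in $(Y,s)$, an inequality $\langle E,Y-M\rangle^2\le\xi^2d^2$ defines a closed convex set. We therefore need only consider $Y\in\mathcal M_\tau$ and $s=\|Y\|^2$, where $d=\|D\|$ for $D=Y-M$.

We now use the original $k$ modes. Let $\Pi_a$ and $P_a$ be the mode projectors of $M$ and $Y$, and write $\Pi_{<a}$ and $P_{>a}$ for products over the indicated modes. Assume $\|R\|=1$ and split $R$ into $k!$ parts according to the order of its one-mode marginals. By symmetry, consider a part $R'$ on which $w_1\le\dots\le w_k$, and put $E=\sigma\circ R'$. We have
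$$D=\sum_{a<k}\Pi_{<a}\Pi_a^\perp D+\Pi_{<k}D,\qquad\Pi_a^\perp D=\Pi_a^\perp Y=P_{>a}\Pi_a^\perp D .$$
Hence $|\langle E,D\rangle|\le\|D\|\sum_{a=1}^k\|\Pi_{<a}P_{>a}E\|$. The term $a=k$ has second moment at most $\tau^{k-1}$.

For $a<k$, apply (F1) in each of the modes $k,\dots,a+1$ to get
$$\|\Pi_{<a}P_{>a}E\|^2\le\Big(\frac{\pi\tau}2\Big)^{k-a}\Psi(E)^2,\qquad\Psi(E)=\sup_{y,\eta}\sum_{i_1,\dots,i_k}E_{i_1\dots i_k}\,(\Pi_{<a}y)_{i_1\dots i_a}\prod_{b>a}\eta^b_{i_b}.$$
Here $y$ ranges over order-$a$ tensors with $\|y\|\le1$, and the $\eta^b$ are sign vectors. For real $v,v'$ and signs $\eta_b,\eta'_b$,
$$\Big(v\prod_b\eta_b-v'\prod_b\eta'_b\Big)^2\le(v-v')^2+\sum_b(v\eta_b-v'\eta_b')^2,$$
because the left side equals one of the terms on the right.

By Sudakov–Fernique, $\mathbb E\Psi(g\circ R')$ is thus at most a sum of $k-a+1$ expected suprema. In one of them no sign vector is kept, and in each of the others a single $\eta^b$ is kept. The first is at most any of the others. In the term with $\eta^b$, sum out the unused indices. This leaves an array of independent Gaussians indexed by $x=i_b$, $u=(i_1,\dots,i_{a-1})$ and $z=i_a$. Since $w_b\ge w_a$ on its support, Lemma 4 bounds the term by $5\tau^{(a-1)/2}$. By (F5), $\mathbb E\Psi(E)^2\le C\tau^{a-1}$, which proves (7).

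**(b)** Put $m=1/\tau$. Let $M_0$ equal $\beta x_i$ on $\{i\}\times[m]^{k-1}$ and vanish elsewhere, where $x\in\{\pm1\}^n$ is uniform. Then $M_0\in\mathcal M_\tau$.

First take $\beta=1$ and $A=M_0$, so that (2) requires exact recovery. If $p\le\min\{\frac12,\frac14\tau^{k-1}\ln n\}$, each slice $\{i\}\times[m]^{k-1}$ is independently unobserved with probability at least $n^{-1/2}$. Its sign must then be guessed. The success probability is at most $(1-\frac12n^{-1/2})^n<0.9$. This proves the logarithmic bound, which implies the whole claim when $\epsilon>10^{-5}$.

Now let $\epsilon\le10^{-5}$, and take $\beta$ and $A$ as in Lemma 6, with $S=nm^{k-1}$. Suppose $p\,m^{k-1}\beta^2\le0.1$. The assumption $\epsilon\ge\tau^{(k-1)/2}$ then gives $\max\{p,1/S\}\le\epsilon$. Estimate $x_i$ by the sign of the sum of slice $i$ of $\tilde M$. Each wrong sign contributes at least $\beta^2m^{k-1}$ to $\|\tilde M-M_0\|^2$. By Lemma 6, the expected fraction of wrong signs is at most $0.26$.

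On the other hand, the laws of the observations in slice $i$ under $x_i=1$ and $x_i=-1$ have Kullback–Leibler divergence
$$p\,m^{k-1}\beta\ln\frac{1+\beta}{1-\beta}\le3p\,m^{k-1}\beta^2\le0.3 .$$
The other slices are independent of $x_i$. By Pinsker's inequality, every estimate of $x_i$ errs with probability at least $(1-\sqrt{0.15})/2>0.3$. This contradiction shows that $p\ge c\,\tau^{k-1}/\epsilon$. $\square$

### 4.5 Proof of Theorem 4

Pad the XOR tensor with zeros to obtain $A$; the sample on the padding can be simulated. Split the given entries into independent samples $\Omega$ and $\Omega'$ of rates $p$ and $100/(\beta^2m^k)$. Run the estimator on $\Omega$, form $\tilde M$ as in Lemma 6, and compute
$$\Sigma=\sum_{e\in\Omega'}\operatorname{sgn}(\tilde M_e)A_e,\qquad\operatorname{sgn}(0)=0 .$$
Entries in $\Omega$ do not contribute.

Condition on $\Omega$, its entries, the output, and the hidden vectors if there are any. Then $\Sigma$ has variance at most $100/\beta^2$. Under the null law its mean is zero. Under the planted law, Lemma 6 shows that with probability at least $3/4$ the signs of $\tilde M$ agree with $x^1\otimes\cdots\otimes x^k$ on at least $99\%$ of $[m]^k$. In that case the mean is at least $98/\beta$.

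Declare the law planted when $\Sigma\ge49/\beta$. By Chebyshev's inequality, this errs with probability at most $0.05$ under the null law, and with conditional probability at most $0.05$ in the case above. The advantage is at least $0.75\cdot0.95-0.05>1/2$. $\square$
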